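# Perfect Matchings, Relaxed Popularity, and Partial Orders: A Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study elections between the perfect matchings of a bipartite graph whose vertices have partial orders over their neighbors. Following Kavitha, a matching is *fairly popular* if no matching in the support of a popular lottery defeats it. She showed that a min-cost fairly popular matching can be found efficiently when all preferences are strict.

We show that for perfect matchings, strictness on *one* side is enough. With arbitrary partial orders on the other side, we decide in polynomial time whether a fairly popular perfect matching exists, and find a cheapest one if so. Deciding whether a popular one exists is NP-complete here, even with complete lists. Our algorithm also works when one side has dichotomous preferences. For unweighted voters we obtain a dichotomy: for any two hereditary classes of partial orders, one for each side, either the algorithm applies or existence is NP-complete. The main tool is a rigidity theorem: in the tractable cases, a single fairly popular matching constrains the preferences of every vertex over the edges used by popular lotteries.

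When all matchings compete, one-sided ties make optimization NP-hard, and in non-bipartite graphs existence is NP-hard even with strict preferences.

## 1 Introduction

An instance is a bipartite graph $G=(A\cup B,E)$ with $n$ vertices and $m$ edges, in which each vertex $u$ has a partial order $\succ_u$ on the set $\delta(u)$ of its edges. Such an order is *strict* if it is total, and *dichotomous* if it is a ranking with at most two indifference classes. Each vertex also has a positive rational voting weight $\omega_u$. Weights are arbitrary in Theorems 1, 3 and 4, and equal to 1 in all other theorems.

Let $\mathsf{vote}_u(e,f)$ be $\omega_u$ if $e\succ_u f$, be $-\omega_u$ if $f\succ_u e$, and be $0$ otherwise. Two elections have been studied widely.

- In the *perfect election*, the candidates are the perfect matchings. We assume that there is at least one.
- In the *full election*, all matchings are candidates. We add to $\delta(u)$ a loop, worse than every other edge, which $u$ uses when it is unmatched.

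In both cases a candidate $M$ has exactly one edge $M(u)$ at each vertex $u$. The margin of $M$ over $N$ is $\Delta(M,N)=\sum_u\mathsf{vote}_u(M(u),N(u))$, and $M$ *defeats* $N$ if this margin is positive.

**Definition 1.** *A candidate is* popular *if no candidate defeats it. A lottery over candidates is* popular *if its expected margin over every candidate is nonnegative.*

Popular matchings go back to Gärdenfors [12], and popular lotteries over matchings, which always exist, to Kavitha, Mestre and Nasre [23]. Optimizing over popular matchings is NP-hard in the full election even with strict preferences [11]. Kavitha [19] therefore asked which challengers could reasonably be ignored so that optimization becomes easy. She proposed the following answer.

**Definition 2 ([19]).** *A candidate is* supporting *if some popular lottery gives it positive probability. A candidate is* fairly popular *if no supporting candidate defeats it.*

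Every popular matching is fairly popular. For the full election with strict preferences, Kavitha gave a polynomial time algorithm for a min-cost fairly popular matching. Her proof represents these matchings as stable matchings in auxiliary multigraphs.

Preferences are often not strict: students may rank advisers while advisers only sort students into categories. Stable matchings then need not be popular, and even the existence of a popular matching is NP-hard to decide [2,6]. A relaxation is most needed in this setting, but the proof in [19] does not apply to it. We determine, for the perfect election, exactly which classes of preferences keep fairly popular matchings tractable.

### 1.1 Our main results

The answer depends on how vertices compare *three* edges. Call three distinct edges at $u$ an *odd triple* if the number of comparable pairs among them is odd, and an *even triple* otherwise. The *twist* of the triple $e,f,g$ is
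$$|\mathsf{vote}_u(e,f)+\mathsf{vote}_u(f,g)+\mathsf{vote}_u(g,e)|.$$
Checking the five partial orders on three elements shows that the twist is $\omega_u$ for an odd triple and $0$ for an even triple.

An order has only even triples if and only if it is dichotomous. It has only odd triples if and only if it consists of at most two chains with no comparabilities between them.

**Definition 3.** *An instance is* separated at $t\ge0$ *if every triple on one side has twist at least $t$ and every triple on the other side has twist at most $t$.*

There are two main examples.

- The orders in $A$ are strict, the orders in $B$ are arbitrary, and no vertex of $B$ outweighs a vertex of $A$. Here $t$ is the least weight in $A$.
- The orders in $B$ are dichotomous, while the orders in $A$ and all weights are arbitrary. Here $t=0$. This includes the assignment model of [21], where $B$ has no preferences.

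Let $P$ be the convex hull of the incidence vectors of the candidates. Let $Q\subseteq P$ consist of the vectors of edge probabilities of popular lotteries.

**Theorem 1.** *Consider the perfect election in a separated instance with edge costs. In polynomial time one can decide whether a fairly popular matching exists and, if so, find one of minimum cost. If fairly popular matchings exist, their convex hull is $P\cap\operatorname{aff}Q$.*

Thus, once a single fairly popular matching exists, every popular lottery has the same edge probabilities as some lottery over fairly popular matchings. If $G$ is complete and $|A|=|B|$, the theorem also holds for the full election (Lemma 2).

For unweighted voters, Theorem 1 covers all tractable cases unless P = NP. A class of finite partial orders is *hereditary* if it is closed under isomorphism and under restriction to subsets.

**Theorem 2.** *Let $\mathcal A$ and $\mathcal B$ be hereditary classes. Consider the perfect election with unit weights, where the vertices in $A$ have orders from $\mathcal A$ and those in $B$ have orders from $\mathcal B$.*

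1. *If one of the classes has only odd triples, or one has only even triples, then the existence and min-cost problems for fairly popular matchings are solvable in polynomial time.*
2. *Otherwise it is NP-complete to decide whether a fairly popular matching exists, even in graphs of maximum degree three.*

Theorem 1 rests on the following rigidity theorem. Let $E_p$ be the set of edges that lie in supporting matchings.

**Theorem 3.** *Suppose that an instance is separated at $t$ and its perfect election has a fairly popular matching. Then at every vertex, every triple of edges of $E_p$ has twist exactly $t$.*

The hypothesis holds whenever a popular perfect matching exists, so this is also a statement about popularity itself. Take unit weights and suppose that such a matching exists.

- Let $A$ be strict and let $B$ have rankings with ties. If popular lotteries use two tied edges of a vertex $b$, then they use no third edge of $b$.
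- Let $B$ have no preferences. Then the partners that a vertex of $A$ receives, over all popular lotteries together, fall into at most two indifference classes.

### 1.2 Our other results

The case $t=0$ extends to matroids. In the *common base election* [22], the ground set of a matroid is partitioned among agents, and each agent has a partial order on her part. The candidates are the bases with exactly one element from each part, and we assume there is one. Arborescences are a special case. The min-cost popular problem is NP-hard for assignments [21] and for arborescences [22].

**Theorem 4.** *In a common base election with weighted agents, either no candidate is fairly popular or all supporting candidates are. Given an independence oracle, one can decide which case holds and, in the second case, find a min-cost fairly popular candidate in polynomial time.*

Our method also sharpens the known results for strict preferences. The extended formulation in [19] has $O(mn)$ variables and inequalities, and we show that no extension is needed. For the second part below, read each preference list as a cyclic order. These cyclic orders define an embedding of each component of $(A\cup B,E_p)$ in an orientable surface.

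**Theorem 5.** *Let $G$ be bipartite with strict preferences on both sides.*

1. *In the full election, the fairly popular matching polytope is the intersection of the matching polytope with an affine subspace that can be computed in polynomial time. In particular it has at most $m+n$ facets.*
2. *In the perfect election, the matrix of margins between supporting matchings has rank equal to twice the total genus of these surfaces. So all supporting matchings are fairly popular if and only if the embeddings are planar.*

The next result shows that Theorem 1 needs the relaxation even for the existence question.

**Theorem 6.** *Let $G$ be complete bipartite with $|A|=|B|$, where $A$ is strict and each ranking in $B$ has at most one tie, of length two. In either election, it is NP-complete to decide whether a popular matching exists.*

Finally, Theorem 1 does not extend to the full election with incomplete lists. Choosing another face of the matching polytope as the set of challengers does not help, as long as that face contains the popular matchings.

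**Theorem 7.** *Consider the full election in bipartite instances where $A$ is strict and each vertex of $B$ is strict or has exactly two neighbors, which are tied. For each such $G$, fix any face of the matching polytope that contains all popular matchings, and let $\mathcal S(G)$ be its set of vertices. It is NP-hard to find a largest matching that no member of $\mathcal S(G)$ defeats. In particular, it is NP-hard to find a largest fairly popular matching.*

**Theorem 8.** *In the full election on a non-bipartite graph with strict preferences, it is NP-hard to decide whether a fairly popular matching exists, even if the graph is cubic.*

### 1.3 Related results

The closest work is [19]. We know of no earlier results on fairly popular matchings outside strict bipartite instances. With strict preferences on both sides, popular perfect matchings exist and a min-cost one can be found efficiently [20]. The existence result extends to matroid constraints, again for total orders [5]. Quasi-popularity [10] is another relaxation for strict instances, and weak popularity [4] is one for instances with ties. Popularity in non-bipartite graphs is NP-hard [11,17].

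When only one side votes, popular assignments and popular common bases can be found efficiently under partial orders, whenever they exist [21,22]. In the full election with one voting side and rankings with ties, popular matchings use only two ranks of each agent [1]. The case $t=0$ of Theorem 3 is an analogue of this fact for the perfect election. In social choice, the supporting candidates are known as the *essential set* [7]. This set is considered as an assignment rule in [3].

### 1.4 Our techniques

Tucker's theorem [27] shows that the supporting candidates form a face of $P$, and that a supporting candidate is fairly popular exactly when it ties with the whole face. This extends the characterization of supporting matchings in [19].

The new step is a cubic identity. Given a fairly popular matching, we attach a nonnegative number to each vertex and show that the two sides of $G$ have equal sums. The number at $u$ is a weighted sum of squared scores, as in the count of cyclic triples by Kendall and Babington Smith [24]. It is smallest when all triples at $u$ are even and largest when all are odd. In a separated instance the two sums can agree only if every vertex attains its bound, which gives Theorem 3.

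After that, the election on $E_p$ is a multiple of a strict election plus a linear term. We describe the fairly popular matchings by height functions, as is done for perfect matchings of embedded graphs [25]. We round the heights at a common threshold, an idea used for stable matchings in [26] and for popular fractional matchings in [18]. A skew form at the vertices, like the one behind Theorem 5(2), appears in dimer theory as an intersection pairing [14].

## 2 The Structure of Supporting Matchings

The goal of this section is Theorem 3. We begin with facts that hold in every election considered in this paper.

### 2.1 The supporting face

Identify candidates with their incidence vectors. For any vectors $x,y$ indexed by edges, put
$$\mathsf{wt}_x(e)=\sum_{u\in e}\ \sum_{f\in\delta(u)}\mathsf{vote}_u(e,f)\,x_f,\qquad \Delta(y,x)=\sum_e y_e\,\mathsf{wt}_x(e).$$
A loop has only one endpoint in these sums. The form $\Delta$ is bilinear and skew-symmetric, and it extends the margin. Thus $Q=\{x\in P:\Delta(x,y)\ge0\text{ for all }y\in P\}$.

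**Lemma 1.** *There is a point $x^*\in Q$ with the following properties, where $F$ is the smallest face of $P$ containing $x^*$ and*
$$R=\{x\in F:\Delta(x,y)=0\text{ for all }y\in F\}.$$

1. *A candidate $M$ is supporting $\iff M\in F\iff\Delta(x^*,M)=0$.*
2. *The fairly popular candidates are the integral points of $R$.*
3. *$Q\subseteq R=P\cap\operatorname{aff}Q$.*

*Proof.* Tucker's theorem [27] says that for every real skew-symmetric matrix $Z$ there is a vector $p\ge0$ such that $Zp\ge0$ and every coordinate of $p+Zp$ is positive. Applied to the matrix of margins, it gives a popular lottery $p$ whose mean $x^*$ satisfies $p_M+\Delta(x^*,M)>0$ for every candidate $M$.

If $\Delta(x^*,M)=0$, then $p_M>0$, so $M$ is supporting and lies in $F$. The equation $\Delta(x^*,y)=0$ defines a face of $P$ containing $x^*$, so it holds on $F$. Every popular lottery ties with $x^*$, so the equation also holds on its support. This proves (1), and it shows that $Q\subseteq F$.

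The point $x^*$ lies in the relative interior of $F$. Hence a linear function that is nonnegative on $F$ and vanishes at $x^*$ vanishes on $F$. If $M$ is fairly popular, then $\Delta(M,\cdot)\ge0$ on $F$, so $\Delta(M,x^*)=0$. Thus $M\in F$, and then $M\in R$. Conversely, an integral point of $R$ is a candidate that ties with all supporting candidates. This proves (2).

The same argument gives $Q\subseteq R$. Since $R$ is the intersection of $P$ with an affine subspace, $P\cap\operatorname{aff}Q\subseteq R$. Now let $x\in R$. For small $\varepsilon>0$, the point $(1-\varepsilon)x^*+\varepsilon x$ ties with every candidate in $F$ and has positive margin over all others. So it lies in $Q$, and $x\in\operatorname{aff}Q$. □

Note that $E_p$ is the support of $x^*$. In the full election it may include loops. We write $\delta_p(u)=\delta(u)\cap E_p$.

**Bipartite instances.** In either election, $P=\{x\ge0:x(\delta(u))=1\text{ for all }u\}$. So $F$ consists of the points of $P$ supported on $E_p$, and its affine hull is given by the degree equations on $E_p$. For $x\in F$, the function $\Delta(\cdot,x)$ vanishes on $F$ as soon as it is constant there, because $\Delta(x,x)=0$. Hence $x\in F$ lies in $R$ if and only if there is a vector $\pi$ with
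$$\mathsf{wt}_x(e)=\sum_{u\in e}\pi_u\qquad\text{for all }e\in E_p.\tag{1}$$

By LP duality, as in [23], a point $x\in P$ lies in $Q$ if and only if it has a *witness*, that is, a vector $\pi$ with
$$\sum_u\pi_u=0\qquad\text{and}\qquad\mathsf{wt}_x(e)\le\sum_{u\in e}\pi_u\quad\text{for all }e.\tag{2}$$
The point $x$ has positive margin over every candidate that uses an edge on which (2) is slack. With unit weights, a popular matching has an integral witness, by total unimodularity.

**Lemma 2.** *If $G$ is complete bipartite and $|A|=|B|$, then the two elections have the same popular lotteries and the same fairly popular matchings.*

*Proof.* Take $x^*$ and $Q$ from the perfect election. Extend a non-perfect matching $N$ to a perfect matching $N'$. For $x\in Q$ we have $\Delta(x,N)\ge\Delta(x,N')\ge0$, so $x$ is popular in the full election.

For $x=x^*$ one of these inequalities is strict. Indeed, if $\Delta(x^*,N')=0$, then $x^*$ is positive on the added edges, and this makes the first inequality strict. So $N$ is neither supporting nor fairly popular in the full election. □

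### 2.2 Proof of Theorem 3

Fix a fairly popular matching $M$ in the perfect election and put $d=x^*-M$. For a vertex $u$, let $e=M(u)$ and $D_u=\delta_p(u)\setminus\{e\}$. Then $d_f>0$ for $f\in D_u$, and $d_e=-\sum_{f\in D_u}d_f$. For $f,g\in D_u$ define
$$T_u(f,g)=\mathsf{vote}_u(e,f)+\mathsf{vote}_u(f,g)+\mathsf{vote}_u(g,e).$$
This is a skew-symmetric matrix. We compare two cubic expressions in $d$:
$$\Phi_u=\sum_{f\in D_u}d_f\Big(\sum_{g\in D_u}T_u(f,g)\,d_g\Big)^2,\qquad \Psi_u=-\frac13\sum_{f\in\delta_p(u)}d_f^{\,3}.$$
Every edge has one end on each side, so $\sum_{a\in A}\Psi_a=\sum_{b\in B}\Psi_b$. The first expression is balanced as well.

**Lemma 3.** $\sum_{a\in A}\Phi_a=\sum_{b\in B}\Phi_b$.

*Proof.* Put $q_u(f)=\sum_{g\in\delta_p(u)}\mathsf{vote}_u(f,g)\,d_g$. Both $x^*$ and $M$ lie in $R$. Subtracting their equations (1) gives a vector $\pi$ such that
$$q_a(f)-\pi_a=-(q_b(f)-\pi_b)\qquad\text{for every }f=ab\in E_p.$$
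Square this equation, multiply by $d_f$, and sum over $E_p$:
$$\sum_{a\in A}\ \sum_{f\in\delta_p(a)}d_f\,(q_a(f)-\pi_a)^2=\sum_{b\in B}\ \sum_{f\in\delta_p(b)}d_f\,(q_b(f)-\pi_b)^2.\tag{3}$$

At each vertex $u$ we have $\sum_f d_f=0$. We also have $\sum_f d_f\,q_u(f)=0$, because $\mathsf{vote}_u$ is skew-symmetric. Hence $\sum_f d_f(q_u(f)-c)^2$ does not depend on $c$. So we may replace $\pi_u$ in (3) by $q_u(e)$, where $e=M(u)$.

The term $f=e$ then vanishes. For $f\in D_u$, using $\sum_gd_g=0$ once more,
$$q_u(f)-q_u(e)=\sum_{g\in\delta_p(u)}\big(\mathsf{vote}_u(f,g)+\mathsf{vote}_u(g,e)+\mathsf{vote}_u(e,f)\big)d_g=\sum_{g\in D_u}T_u(f,g)\,d_g.$$
So the inner sum at $u$ in (3) equals $\Phi_u$. □

The second ingredient concerns a single vertex. Its proof is postponed to Section 2.3.

**Lemma 4.** *The set $D_u$ can be ordered so that $T_u(f,g)\in\{0,\omega_u\}$ whenever $f$ precedes $g$. Moreover,*
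$$0\le\Phi_u\le\omega_u^2\,\Psi_u.$$
*The left inequality is tight if and only if all these entries are $0$. The right inequality is tight if and only if all of them are $\omega_u$.*

Name the sides so that twists are at least $t$ in $A$ and at most $t$ in $B$. Call $u$ *rigid* if $T_u(f,g)=t$ whenever $f$ precedes $g$ in the order of Lemma 4. We claim that
$$\Phi_a\ge t^2\Psi_a\quad(a\in A),\qquad\Phi_b\le t^2\Psi_b\quad(b\in B),$$
with equality only at rigid vertices.

If $|D_u|\le1$, then $\Phi_u=\Psi_u=0$ and $u$ is rigid. Otherwise $\Psi_u>0$, and there are four cases.

- If $u\in A$ and $t=0$, the claim is the left inequality of Lemma 4.
- If $u\in A$ and $t>0$, all the entries equal $\omega_u\ge t$. So $\Phi_u=\omega_u^2\Psi_u\ge t^2\Psi_u$, with equality only if $\omega_u=t$.
- If $u\in B$ and $T_u=0$, then $\Phi_u=0\le t^2\Psi_u$, with equality only if $t=0$.
- If $u\in B$ and $T_u\ne0$, then $\omega_u\le t$. So $\Phi_u\le\omega_u^2\Psi_u\le t^2\Psi_u$, with equality only if all the entries equal $\omega_u=t$.

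Together with Lemma 3 this gives
$$t^2\sum_{a}\Psi_a\le\sum_a\Phi_a=\sum_b\Phi_b\le t^2\sum_b\Psi_b=t^2\sum_a\Psi_a.$$
Therefore every vertex is rigid.

Order $\delta_p(u)$ by putting $e=M(u)$ first, followed by $D_u$. Let $\operatorname{sgn}_u(f,g)$ be $1$, $0$ or $-1$ according as $f$ precedes, equals or follows $g$. Set $\ell_u(e)=0$, and $\ell_u(f)=t-\mathsf{vote}_u(e,f)$ for $f\in D_u$. Rigidity says that
$$\mathsf{vote}_u(f,g)=t\cdot\operatorname{sgn}_u(f,g)+\ell_u(f)-\ell_u(g)\qquad\text{for all }f,g\in\delta_p(u).\tag{4}$$
The $\ell_u$-terms cancel around any triple, so every triple has twist $t$. □

### 2.3 Proof of Lemma 4

Sort $D_u$ by decreasing value of $\mathsf{vote}_u(e,f)$. Among edges with the same value, use a linear extension of $\succ_u$, with better edges first. If $f$ precedes $g$, written $f<g$, then
$$T_u(f,g)=\mathsf{vote}_u(f,g)+\big(\mathsf{vote}_u(e,f)-\mathsf{vote}_u(e,g)\big)\ge0.$$
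Indeed, either the bracket is at least $\omega_u$, or it is $0$ and the first term is nonnegative. Twists are $0$ or $\omega_u$, so $T_u(f,g)=\omega_u\tau_{fg}$ with $\tau_{fg}\in\{0,1\}$.

Expanding the two expressions gives
$$\frac{\Phi_u}{\omega_u^2}=\sum_{f<g}\tau_{fg}\,(d_f^2d_g+d_fd_g^2)+2\sum_{f<g<h}\big(\tau_{fh}(\tau_{fg}+\tau_{gh})-\tau_{fg}\tau_{gh}\big)\,d_fd_gd_h,$$
$$\Psi_u=\sum_{f<g}(d_f^2d_g+d_fd_g^2)+2\sum_{f<g<h}d_fd_gd_h.$$
All the monomials are positive. Also
$$\tau_{fh}(\tau_{fg}+\tau_{gh})-\tau_{fg}\tau_{gh}\le\tau_{fg}+\tau_{gh}-\tau_{fg}\tau_{gh}\le1.$$
So $\Phi_u\le\omega_u^2\Psi_u$, with equality exactly when every $\tau_{fg}$ is $1$.

By definition $\Phi_u\ge0$, with equality if $T_u=0$. If $T_u\ne0$, let $f$ index its first nonzero row. By skew-symmetry, the nonzero entries of this row are in columns after $f$, so they are positive. Hence this row contributes a positive term to $\Phi_u$. □

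## 3 The Polytope of Fairly Popular Matchings

We now derive Theorems 1, 4 and 5. Equation (4) lets us replace the preferences on $E_p$ by total orders. For total orders, the system (1) says that certain prefix sums at adjacent vertices are equal. Such equalities survive rounding.

### 3.1 Height functions

Suppose that each $\delta_p(u)$ carries a total order, with sign function $\operatorname{sgn}_u$. Let $L$ be the space of vectors on $E_p$ that sum to zero at every vertex. For $d\in L$ put $s_u(e)=\sum_f\operatorname{sgn}_u(e,f)\,d_f$.

Read each order cyclically, and call the gap between two consecutive edges a *corner*. A vertex with $k$ edges has $k$ corners. For a real function $H$ on the corners, write $H_u^-(e)$ and $H_u^+(e)$ for its values just before and just after $e$ at $u$. We call $H$ a *height function* if
$$H_a^+(e)=H_b^-(e)\quad\text{and}\quad H_a^-(e)=H_b^+(e)\qquad\text{for every edge }e=ab\in E_p.$$

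Let $\epsilon_u=1$ on $A$ and $\epsilon_u=-1$ on $B$. For a height function $H$, define
$$(\partial H)_e=\epsilon_u\big(H_u^+(e)-H_u^-(e)\big).$$
This does not depend on the choice of the endpoint $u$, and $\partial H\in L$.

**Lemma 5.** *Let $d\in L$. There is a vector $\pi$ with $\sum_{u\in e}s_u(e)=\sum_{u\in e}\pi_u$ for all $e\in E_p$ if and only if $d=\partial H$ for a height function $H$ that satisfies $H_u^-(e)+H_u^+(e)=0$ at every loop $e$.*

*Proof.* Given any $\pi$, assign to the corner after $e$ at $u$ the value
$$H_u^+(e)=\epsilon_u\Big(\frac{\pi_u}2+\sum_{f\text{ up to and including }e}d_f\Big).$$
Since $d$ sums to zero at $u$, for every $e\in\delta_p(u)$ we get
$$d_e=\epsilon_u\big(H_u^+(e)-H_u^-(e)\big),\qquad\pi_u-s_u(e)=\epsilon_u\big(H_u^+(e)+H_u^-(e)\big).$$

For $e=ab$, the first formula gives $H_a^+-H_a^-=H_b^--H_b^+$. By the second, the required equation on $e$ reads $H_a^++H_a^-=H_b^-+H_b^+$. Together these are the two conditions on a height function. On a loop, the required equation reads $H_u^-+H_u^+=0$.

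Conversely, a height function with $\partial H=d$ arises in this way from a vector $\pi$. Take $\pi_u$ to be $2\epsilon_u$ times the value after the last edge at $u$. □

For $\theta\in[0,1)$, the rounded function $H^\theta=\lfloor H+\theta\rfloor$ is again a height function.

**Lemma 6.** *Let $M\in F$ be integral and suppose that $M+\partial H\ge0$. Then every $M+\partial H^\theta$ is an integral point of $F$. The average of these points over $\theta\in[0,1)$ is $M+\partial H$.*

*Proof.* Each nonnegativity constraint has the form $M_e+h\ge h'$, where $h$ and $h'$ are values of $H$. Since $M_e$ is an integer, it implies $M_e+\lfloor h+\theta\rfloor\ge\lfloor h'+\theta\rfloor$. The degree equations hold because $\partial H^\theta\in L$. Finally, $\int_0^1\lfloor h+\theta\rfloor\,d\theta=h$. □

### 3.2 Proof of Theorem 1

Suppose that $R$ has an integral point $M$. We show that $R$ is then an integral polytope. By Section 2.2, equation (4) holds.

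*Case 1: $t=0$.* There is a linear function $\ell$ with $\Delta(x,y)=\ell(x)-\ell(y)$ for $x,y\in F$. Since $x^*\in R$, the function $\ell$ is constant on $F$. So $R=F$, which is integral.

*Case 2: $t>0$.* For $d\in L$ and $e=ab\in E_p$, equation (4) gives
$$\mathsf{wt}_d(e)=t\,\big(s_a(e)+s_b(e)\big)-\sum_{f\in\delta_p(a)}\ell_a(f)d_f-\sum_{f\in\delta_p(b)}\ell_b(f)d_f.$$
Each of the last two sums depends only on one endpoint, so it can be absorbed into $\pi$. By (1) and Lemma 5,
$$R=\{M+\partial H:\ H\text{ is a height function and }M+\partial H\ge0\}.$$
By Lemma 6, every point of $R$ is a convex combination of integral points of $R$.

Thus either $R$ has no integral point or all its vertices are integral. The polyhedral statement now follows from Lemma 1.

**The algorithm.**

1. For each edge $e$, maximize $x_e$ over $x\in P$ subject to (2). The edges with positive optimum form $E_p$.
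2. Using (1), find a min-cost vertex of $R$, for instance by minimizing the cost and then the coordinates in lexicographic order.
3. If this vertex is integral, return it. Otherwise report that no fairly popular matching exists.

The constraints (1) and (2) are linear in $(x,\pi)$, and $R$ is nonempty because it contains $x^*$. So the algorithm solves polynomially many feasible linear programs of polynomial size. □

### 3.3 Proof of Theorem 4

Let $A$ be the set of agents, and let $\delta(a)$ be the part of agent $a$. By Edmonds' theorem [9], $P$ is the base polytope intersected with the equations $x(\delta(a))=1$.

The sets whose rank constraints are tight at $x^*$ are closed under union and intersection. Hence their equations are spanned by those of a maximal chain among them. Let $B_1,\dots,B_k$ be the successive differences of this chain. Then $\operatorname{aff}F$ is defined on $E_p$ by the agents' equations and by fixing each $x(B_j)$.

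Suppose that $M$ is fairly popular, and use the notation of Section 2.2. Now $q_a(f)-\pi_a$ is constant on each $B_j\cap E_p$, and $d(B_j)=0$. So the left side of (3) is zero, which means $\sum_a\Phi_a=0$. By Lemma 4, every $T_a$ vanishes. Hence (4) holds with $t=0$, which is the same as saying that each agent's order on $\delta_p(a)$ is dichotomous. Conversely, if this condition holds, then $R=F$ as in Case 1 above.

For the algorithm, note that separation over $Q$ reduces to separation over $P$ and weighted matroid intersection. The ellipsoid method therefore finds a point $\hat x$ in the relative interior of $Q$ in polynomial time [16, Chapter 6]. This point is a convex combination of points of $Q$ in which $x^*$ has positive coefficient. So its support is $E_p$, and $\Delta(\hat x,N)=0$ exactly for the supporting candidates $N$.

Test whether all orders are dichotomous on $E_p$. If they are, use weighted matroid intersection to minimize first $\Delta(\hat x,N)$ and then the cost. □

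### 3.4 Proof of Theorem 5

Here we apply Section 3.1 to the preference lists themselves, so that $\operatorname{sgn}_u=\mathsf{vote}_u$.

*Part 1.* Let $R'$ consist of the points of $R$ that take equal values on any two loops of $E_p$ in the same component of $(A\cup B,E_p)$. This is the intersection of $P$ with an affine subspace, which we obtain by computing $E_p$ and eliminating $\pi$ from (1). We show that $R'$ is the fairly popular matching polytope.

Every fairly popular matching $N$ lies in $R'$, by the parity argument of [19]. In (1), $\mathsf{wt}_N(ab)$ is even for every edge $ab$. A loop at $u$ gives $\pi_u=0$ if $u$ is unmatched and $\pi_u=-1$ otherwise. So within a component, $N$ uses all the loops or none.

Conversely, let $x\in R'$, and let $M$ be a stable matching. It is popular [12], so $M\in R'$. By Lemma 5, $x=M+\partial H$, where the two heights beside each loop sum to zero. Within a component, $\partial H$ has a common value $\eta$ on the loops. So each loop has the heights $\eta/2$ and $-\eta/2$ beside it.

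After rounding, the two heights beside a loop have a sum that is the same throughout the component. Subtracting half of this sum from all heights in the component restores the loop conditions and does not change $\partial H^\theta$. By Lemmas 5 and 6, the points $M+\partial H^\theta$ are fairly popular matchings with average $x$.

*Part 2.* The linear span of $F$ is $\mathbb Rx^*+L$, and $x^*$ is orthogonal to all of it under $\Delta$. So the required rank is the rank of $\Delta$ on $L$. By Lemma 5, the kernel of this form is the image of $\partial$.

The conditions on a height function trace the boundary walks of the embedding. Thus a height function is a choice of one number for each region. Suppose there are $r$ regions and $k$ components. We have $\partial H=0$ exactly when $H$ is constant on each component, so the image of $\partial$ has dimension $r-k$.

Since $\dim L=|E_p|-n+k$, the rank is $2k-(n-|E_p|+r)$. By Euler's formula, this is twice the total genus. □

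## 4 Hardness Results

This section contains four reductions. In *1-in-3 SAT*, each clause consists of three distinct unnegated variables, and exactly one of them must be made true. The problem is NP-complete even when each variable occurs in exactly three clauses, since that case is the restricted exact cover problem of [15].

### 4.1 Proof of Theorem 2

In part 1, every instance is separated at $1$ or at $0$, so Theorem 1 applies. In part 2, the problem is in NP because we can compute $E_p$ and test (1). We first prove hardness with strict vertices and fully indifferent vertices. Then we simulate these within the given classes.

**The instance.** Take a 1-in-3 SAT formula with three occurrences of each variable. Each clause has two vertices $c\in B$ and $c'\in A$. Each variable has vertices $v_k,p_k,r_k$ for $k\in\mathbb Z_6$, with edges
$$v_kp_k,\quad v_kr_k,\quad p_kp_{k+1},\quad r_kr_{k+1}.$$
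Join $v_0,v_2,v_4$ to the vertices $c$ of the three clauses containing the variable, one each. Join $v_1,v_3,v_5$ to their vertices $c'$ in the same way. These six edges are the *ports*. The graph is cubic and bipartite.

For even $k$, the ranking of $v_k$ is $v_kp_k\succ\text{port}\succ v_kr_k$. For odd $k$ it is the reverse. All other vertices are indifferent.

Call $x\in P$ *uniform* if, within each variable gadget, $\alpha=x(v_kp_k)$ and $\beta=x(v_kr_k)$ do not depend on $k$. For such an $x$, the weights of $v_kp_k$, the port and $v_kr_k$ are $(-1)^k$ times $1-\alpha$, $\beta-\alpha$ and $\beta-1$, respectively. The cycle edges have weight $0$. Put $\pi=0$ on the clause vertices, and
$$\pi(v_k)=(-1)^k(\beta-\alpha),\qquad\pi(p_k)=(-1)^k(1-\beta),\qquad\pi(r_k)=(-1)^k(\alpha-1).$$
This is a witness, so every uniform point lies in $Q$. The constant vector $1/3$ is uniform, and hence $E_p=E$.

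A satisfying assignment gives a uniform perfect matching, which is popular and so fairly popular. For a true variable, use all the ports and match each of the two cycles within itself. For a false variable, use all the edges $v_kp_k$ and match the $r$-cycle within itself.

Conversely, let $M$ be fairly popular, with $\pi$ as in (1). Let $y_k\in\{0,1\}$ indicate whether $M$ uses the port at $v_k$. Then
$$\pi(p_k)-\pi(r_k)=\mathsf{wt}_M(v_kp_k)-\mathsf{wt}_M(v_kr_k)=(-1)^k(1+y_k).$$
The cycle edges have weight $0$, so the left side changes sign when $k$ increases by one. Hence $y_k$ does not depend on $k$. Each vertex $c$ is matched exactly once, so the variables whose ports are used form a satisfying assignment.

**The simulation.** In part 2, each class contains an odd triple and an even triple. At every vertex $u$, we can therefore choose an order from its class that has the same signed cyclic sum of votes as the old order. For an odd triple, the sign can be corrected by exchanging two elements.

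The old vote minus the new vote then has cyclic sum zero and absolute value at most $2$. So it equals $\ell_u(e)-\ell_u(f)$ for some function $\ell_u:\delta(u)\to\{0,1,2\}$.

Replace each edge $e=ab$ by a path with five edges. Perfect matchings correspond bijectively: the first, third and fifth edges are used exactly when $e$ was used. Each of the four inner vertices thus has one edge that signals the use of $e$. Let $\ell_a(e)+\ell_b(e)$ of them prefer that edge, and let the others be indifferent.

Both orders on two elements belong to both classes, since an odd triple contains a comparable pair and an even triple contains an incomparable pair. All margins between perfect matchings are the same as before. □

### 4.2 Proof of Theorem 6

By Lemma 2 we may work in the perfect election. Membership in NP follows from (2). We reduce from 3-SAT with three distinct variables per clause. The plan is to express the formula by difference constraints on a witness.

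**Squares.** A *square* is a 4-cycle with the rankings
$$a_1:b_1\succ b_2,\qquad a_2:b_2\succ b_1,\qquad b_1:a_2\succ a_1,\qquad b_2:a_1\succ a_2.$$
Suppose $x$ has value $s$ on $a_1b_2$ and $a_2b_1$, and value $1-s$ on the other two edges. All four edges then have weight $0$. If $\pi$ is tight on them, then for some $J$ it equals $J-1$ on $a_1,a_2$ and $1-J$ on $b_1,b_2$. Put $K=J-2s$.

Consider a further edge $e$ at $u\in\{a_1,b_1\}$. The vertex $u$ contributes $\pi_u-\sum_f\mathsf{vote}_u(e,f)x_f$ to the slack of $e$ in (2). This contribution depends on the position of $e$ relative to the two square edges.

| | above | between | below |
|---|---|---|---|
| $u=a_1$ | $J-2$ | $K$ | $J$ |
| $u=b_1$ | $-J$ | $-K$ | $2-J$ |

**Links.** Let $\lambda\in\{J-2,K,J\}$ belong to one square and $\lambda'\in\{J,K\}$ to another. A *direct link* is an edge from $a_1$ of the first square to $b_1$ of the second, ranked according to the table. It imposes $\lambda\ge\lambda'$.

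A *tied link* replaces this edge by a path $a_1,b',a',b_1$. Here $b'$ ties its two neighbors, and $a'$ prefers $b'$. If $x(a'b')=1$ and $\pi(a')=-\pi(b')=\rho$, the two outer edges impose $\lambda'-1\le\rho\le\lambda$. So a tied link imposes $\lambda\ge\lambda'-1$.

**The instance.** Take a reference square $O$, one square for each variable $X$, and one for each clause $C=(\ell_1\vee\ell_2\vee\ell_3)$. Adding a constant to $\pi$ on $A$ and subtracting it on $B$ lets us assume $J_O=1$. Write $\operatorname{val}(X)=J_X-1$ and $\operatorname{val}(\neg X)=K_X$. Use links to impose
$$J_X\ge J_O,\qquad J_O\ge J_X-1,\qquad J_O\ge K_X,\qquad K_X\ge J_O-1,\qquad K_C\ge J_O-1,$$
$$J_C\ge\operatorname{val}(\neg\ell_1),\qquad\operatorname{val}(\ell_2)\ge K_C,\qquad\operatorname{val}(\ell_3)+1\ge J_C.$$
Each inequality has one of the two available forms, and no parallel edges arise. Finally, add all missing edges between $A$ and $B$ at the bottom of the lists, in strict order.

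Call the square edges and the edges $a'b'$ *basic*. If $x$ is supported on basic edges, the edges added last have weight $-2$.

Take $J_O=K_O=1$, $(J_X,K_X)=(3/2,1/2)$ and $(J_C,K_C)=(1,1/4)$. Take each $\rho$ slightly above $\lambda'-1$. All the link inequalities are strict, and all values of $\pi$ lie in $(-1,1)$. This gives a point of $Q$ whose witness is slack on every non-basic edge. Hence popular matchings use only basic edges.

Let $M$ be popular, with an integral witness. Every basic edge lies in a basic perfect matching, and such a matching has weight $0$. So the witness is tight on basic edges, and the inequalities above hold with integers $J,K$ satisfying $J-K\in\{0,2\}$.

For a variable, this leaves only $(J_X,K_X)=(1,1)$ or $(2,0)$. So $\operatorname{val}$ is a truth assignment. If all literals of a clause $C$ were false, we would get $J_C=1$ and $K_C=0$, which is impossible.

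Conversely, take a satisfying assignment. Set $(J_X,K_X)$ accordingly, and let $J_O=K_O=1$. For each clause choose a true literal $\ell_i$, and let $(J_C,K_C)$ be $(0,0)$, $(1,1)$ or $(2,0)$ for $i=1,2,3$, respectively. Put $\rho=\lambda'-1$. All the link inequalities hold, and all values of $\pi$ lie in $[-1,1]$. So the resulting perfect matching is popular. □

### 4.3 Proof of Theorem 7

We reduce from maximum independent set in a graph $G_0$ of maximum degree three [13]. For each vertex of $G_0$, take a cycle $v_0,\dots,v_5$ whose even vertices are in $A$. Give each $v_k$ a *pendant* neighbor and the ranking $v_{k+1}\succ v_{k-1}\succ\text{pendant}$.

For each edge $ij$ of $G_0$, identify the pendant of an even vertex of cycle $i$ with the pendant of an even vertex of cycle $j$. Use each pendant at most once. A shared pendant ties its two neighbors.

For an independent set $I$, let $M_I$ match the cycles in $I$ to their pendants, and every other cycle within itself in either of the two ways. Put $\pi=1$ on the cycles in $I$, $\pi=-1$ on their pendants, and $\pi=0$ elsewhere. The weights are as follows.

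- A cycle edge has weight $2$ if its cycle is in $I$, and $0$ otherwise.
- A used pendant edge has weight $0$. An unused one has weight $-1$ if the pendant is matched, and $0$ otherwise.
- A loop has weight $-1$ at a matched vertex, and $0$ at an unmatched one.

So $\pi$ is a witness, and $M_I$ is popular. Its size is $3|V(G_0)|+3|I|$. It remains to show that every matching $M$ undefeated by $\mathcal S(G)$ has this form.

Let $F_0$ be the face on which all cycle vertices are matched. The average $\bar x$ of all the matchings $M_I$ is positive on every edge and on the loop of every pendant. So it lies in the relative interior of $F_0$, and $\mathcal S(G)$ contains every vertex of $F_0$.

The witness of $M_\emptyset$ is slack on the loops at cycle vertices, so $M\in F_0$. Moreover, $\Delta(M,\cdot)\ge0$ on $F_0$ and $\Delta(M,\bar x)\le0$. Hence $M$ ties with all of $F_0$.

Suppose $M$ uses exactly one or two edges of some cycle. Then some even vertex is matched to one of its cycle neighbors while the other cycle neighbor is matched to its pendant. Exchange the roles of these two neighbors, whose pendants are not shared. The new matching lies in $F_0$, and exactly five vertices change their assignment. All five are strict, so the margin is odd, a contradiction.

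Thus $M=M_I$ for an independent set $I$. The last sentence of the theorem follows from Lemma 1(1). □

### 4.4 Proof of Theorem 8

In a non-bipartite graph, the affine hull of $F$ can involve odd-set equations. We use these to encode a labeling problem.

**A labeling problem.** The input is a list of triples of distinct variables. A real labeling $\varphi$ is *valid* if in each triple two labels are equal and the third is larger by $1$.

Start from a 1-in-3 SAT formula, whose clauses are the first triples. Add new variables $O,I,V,W$ and the triples $(I,O,V)$, $(I,O,W)$, $(I,V,W)$. For each original variable $X$, add new variables $Y_X,Z_X$ and the triples $(X,O,Y_X)$, $(X,I,Z_X)$. Then duplicate every triple.

A satisfying 0/1 assignment extends to a valid labeling. Label $O,V,W$ by $0$ and $I$ by $1$, and put $\varphi(Y_X)=1-\varphi(X)$ and $\varphi(Z_X)=2\varphi(X)$.

Conversely, let $\varphi$ be valid, and shift it so that $\varphi(O)=0$. The first three added triples rule out $\varphi(I)=0$, so $\varphi(I)=\pm1$. Each original variable has an integer label within distance $1$ of both $0$ and $\varphi(I)$, so its label is one of these two values. Calling the larger value true satisfies the formula.

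We will use one more property of this list. The triples remain connected through shared variables after deleting any one triple, or any one variable.

**The graph.** For each triple $C=(X_0,X_1,X_2)$, build a *gadget* from two triangles $u_0u_1u_2$ and $u_0'u_1'u_2'$ and three paths $u_i,v_i,v_i',u_i'$. Indices are modulo $3$. Assign path $i$ to the variable $X_{i-1}$.

Arrange the paths assigned to each variable cyclically. Join the vertex $v$ of each path to the vertex $v'$ of the next by a *cross edge*. The graph is simple and cubic. The rankings are
$$u_i:\ u_{i+1}\succ v_i\succ u_{i-1},\qquad u_i':\ u_{i+1}'\succ u_{i-1}'\succ v_i',$$
$$v_i:\ v_i'\succ u_i\succ\text{cross},\qquad v_i':\ \text{cross}\succ u_i'\succ v_i.$$

**Claim 1.** *Suppose $U$ is a vertex set of odd size and at most three edges leave it. Then $U$ or its complement is a single vertex or one of the triangles.*

*Proof.* Gadgets have even size and are 2-edge-connected, so $U$ splits exactly one gadget $\Gamma$.

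Suppose no cross edge is cut. The other gadgets are connected among themselves, so after complementing we may assume that they lie outside $U$. Then all the vertices $v_i,v_i'$ of $\Gamma$ also lie outside $U$. So $U$ is contained in the two triangles of $\Gamma$, and the claim follows.

Otherwise exactly one cross edge and two edges of $\Gamma$ are cut. The gadget is a subdivision of the 3-edge-connected prism. So after complementing, $U\cap\Gamma$ is an odd subset of some pair $\{v_i,v_i'\}$, that is, a single vertex. The edge $v_iv_i'$ is then cut. It lies on the cycle formed by the middle edges and cross edges of one variable, so the cut cross edge belongs to this variable. The other variables connect all the gadgets. Hence all other gadgets lie outside $U$. □

Let $F'$ be the face of $P$ spanned by the perfect matchings that have an edge in every triangle. By Edmonds' theorem [8], the perfect matching polytope is defined by nonnegativity, the degree equations, and the condition that every odd cut has value at least $1$. By Claim 1, the vector $\bar x$ with value $1/3$ on every edge and $0$ on the loops lies in the relative interior of $F'$. Moreover, $\operatorname{aff}F'$ is defined on the edges by the degree equations and the equations $x(T)=1$ for the triangles $T$.

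So a point $x\in F'$ ties with all of $F'$ if and only if there are vectors $\pi,z$ with
$$\mathsf{wt}_x(e)=\sum_{u\in e}\pi_u+\sum_{T\ni e}z_T\qquad\text{for all }e\in E.\tag{5}$$

**Solving (5).** Within a gadget, let $y_i=x(u_iv_i)$, $y_i'=x(u_i'v_i')$ and $\mu_i=x(v_iv_i')$. Let $\gamma_i$ and $\gamma_i'$ be the values of the cross edges at $v_i$ and $v_i'$. We have $\sum_iy_i=\sum_iy_i'=1$. The triangle edge opposite $u_i$ has value $y_i$, and the one opposite $u_i'$ has value $y_i'$. The rankings give
$$\mathsf{wt}_x(u_iu_{i+1})=0,\qquad\mathsf{wt}_x(u_i'u_{i+1}')=2y_{i+1}',$$
$$\mathsf{wt}_x(u_iv_i)=2(y_{i+1}-\mu_i),\qquad\mathsf{wt}_x(u_i'v_i')=-2\gamma_i'.$$
The edges $v_iv_i'$ and the cross edges have weight $0$, since each is ranked first at one end and last at the other.

Write the $z$-values of the two triangles as $2\zeta$ and $2-2\zeta'$. On the triangle edges and on the edges $u_iv_i$ and $u_i'v_i'$, equation (5) has the unique solution
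$$\pi(u_i)=-\zeta,\qquad\pi(v_i)=\zeta+2(y_{i+1}-\mu_i)=\zeta+2(\gamma_i-y_{i-1}),$$
$$\pi(u_i')=\zeta'-2y_{i-1}',\qquad\pi(v_i')=-\zeta'-2(y_{i+1}'-\mu_i)=-\zeta'-2(\gamma_i'-y_{i-1}').$$

On $v_iv_i'$, equation (5) becomes $\zeta+2y_{i+1}=\zeta'+2y_{i+1}'$. Summing over $i$ shows that these three equations are equivalent to $\zeta=\zeta'$ and $y=y'$. The equations on the cross edges then say the following.

(∗) *For each variable, the number $y_j-\zeta/2$ is the same in all triples containing it, where $j$ is its position in the triple.*

**The supporting face.** For $\bar x$, condition (∗) holds with $\zeta=1/2$ in every gadget. Then every $z_T$ equals $1$, and $\pi$ takes the values $-1/2,\ 1/2,\ -1/2,\ -1/6$ on $u_i,v_i,v_i',u_i'$, respectively. Every loop has weight $-1$. So every matching $N$ satisfies
$$\Delta(N,\bar x)\le\sum_u\pi_u+\sum_Tz_T=0,$$
with equality exactly when $N\in F'$.

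Thus $\bar x\in Q\subseteq F$, which gives $F'\subseteq F$. Every supporting matching ties with $\bar x$, which gives $F\subseteq F'$. Therefore $F=F'$.

It follows that a matching is fairly popular if and only if it lies in $F'$, has $y=y'$, and satisfies (∗) for some numbers $\zeta$. Such a matching gives the valid labeling $\varphi(X_j)=y_j-\zeta/2$.

Conversely, take a valid labeling. In each triple, let $X_j$ have the largest label. Choose $u_jv_j$ and $u_j'v_j'$, the two triangle edges opposite $u_j$ and $u_j'$, and the edges $v_iv_i'$ for $i\ne j$. This matching lies in $F'$ and satisfies (∗) with $\zeta=2-2\varphi(X_j)$. So it is fairly popular. □

## 5 Conclusions

In the perfect election with unweighted voters, the complexity of fairly popular matchings over hereditary preference classes is determined by the orders on three elements. If one side has triples of only one parity, linear programming solves both existence and optimization. Otherwise existence is NP-complete. The tractable cases include one-sided ties, where the existence of a popular matching is NP-complete.

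Three questions remain open. With arbitrary voting weights we proved that separation is sufficient for tractability, but not that it is necessary. We do not know the complexity of one-sided ties when the candidates are the maximum matchings of a graph without a perfect matching. Finally, our algorithm finds $E_p$ by linear programming, and a combinatorial algorithm would be preferable.

## References

1. D. J. Abraham, R. W. Irving, T. Kavitha, and K. Mehlhorn. Popular matchings. *SIAM Journal on Computing*, 37(4):1030–1045, 2007.
2. P. Biró, R. W. Irving, and D. F. Manlove. Popular matchings in the marriage and roommates problems. In *CIAC*, pages 97–108, 2010.
3. F. Brandt, H. Chen, C. Dong, P. Lederer, and A. Schlenga. Majoritarian assignment rules. arXiv:2602.14816, 2026.
4. G. Csáji and F. Glitzner. Weakly-popular and super-popular matchings with ties and their connection to stable matchings. arXiv:2310.12269.
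5. G. Csáji, T. Király, K. Takazawa, and Y. Yokoi. Popular maximum-utility matchings with matroid constraints. arXiv:2407.09798, 2024.
6. Á. Cseh, C.-C. Huang, and T. Kavitha. Popular matchings with two-sided preferences and one-sided ties. *SIAM Journal on Discrete Mathematics*, 31(4):2348–2377, 2017.
7. B. Dutta and J.-F. Laslier. Comparison functions and choice correspondences. *Social Choice and Welfare*, 16:513–532, 1999.
8. J. Edmonds. Maximum matching and a polyhedron with 0,1-vertices. *Journal of Research of the National Bureau of Standards*, 69B:125–130, 1965.
9. J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, pages 69–87, 1970.
10. Y. Faenza and T. Kavitha. Quasi-popular matchings, optimality, and extended formulations. *Mathematics of Operations Research*, 47(1):427–457, 2022.
11. Y. Faenza, T. Kavitha, V. Powers, and X. Zhang. Popular matchings and limits to tractability. In *SODA*, pages 2790–2809, 2019.
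12. P. Gärdenfors. Match making: assignments based on bilateral preferences. *Behavioral Science*, 20:166–173, 1975.
13. M. R. Garey, D. S. Johnson, and L. Stockmeyer. Some simplified NP-complete graph problems. *Theoretical Computer Science*, 1(3):237–267, 1976.
14. A. B. Goncharov and R. Kenyon. Dimers and cluster integrable systems. *Annales scientifiques de l'École normale supérieure*, 46(5):747–813, 2013.
15. T. F. Gonzalez. Clustering to minimize the maximum intercluster distance. *Theoretical Computer Science*, 38:293–306, 1985.
16. M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
17. S. Gupta, P. Misra, S. Saurabh, and M. Zehavi. Popular matching in roommates setting is NP-hard. *ACM Transactions on Computation Theory*, 13(2), Article 9, 2021.
18. C.-C. Huang and T. Kavitha. Popularity, mixed matchings, and self-duality. *Mathematics of Operations Research*, 46(2):405–427, 2021.
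19. T. Kavitha. Matchings, relaxed popularity, and optimality. Preliminary version: Fairly popular matchings and optimality, in *STACS*, pages 41:1–41:22, 2022.
20. T. Kavitha. Maximum matchings and popularity. *SIAM Journal on Discrete Mathematics*, 38(2):1202–1221, 2024.
21. T. Kavitha, T. Király, J. Matuschke, I. Schlotter, and U. Schmidt-Kraepelin. The popular assignment problem: when cardinality is more important than popularity. In *SODA*, 2022. Full version: arXiv:2110.10984.
22. T. Kavitha, K. Makino, I. Schlotter, and Y. Yokoi. Arborescences, colorful forests, and popularity. arXiv:2310.19455, 2023.
23. T. Kavitha, J. Mestre, and M. Nasre. Popular mixed matchings. *Theoretical Computer Science*, 412:2679–2690, 2011.
24. M. G. Kendall and B. Babington Smith. On the method of paired comparisons. *Biometrika*, 31:324–345, 1940.
25. J. Propp. Lattice structure for orientations of graphs. arXiv:math/0209005, 2002.
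26. C.-P. Teo and J. Sethuraman. The geometry of fractional stable matchings and its applications. *Mathematics of Operations Research*, 23(4):874–891, 1998.
27. A. W. Tucker. Dual systems of homogeneous linear relations. In *Linear Inequalities and Related Systems*, pages 3–18. Princeton University Press, 1956.
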